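# Bounding the Positional Horizon of Transformers Without Positional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelberg et al. (2025) proved that a randomly initialized transformer without positional embeddings (NoPE) has attention positional bias and query/key gradients of size $O(\varepsilon)$ when its embeddings have a sufficiently small spread $\varepsilon$. We strengthen this theorem in three ways. First, we remove the smallness requirement and cover all parameter gradients at any bounded weights, including trained ones. Second, we show that the bound improves with the sequence length $T$: on text with bounded memory, the expected bias in layer $l$ and its gradient are $O(\varepsilon(\log T)^l/T)$. This rate is optimal, including the power of the logarithm. Third, we determine where the decay begins. If the text has memory length $\Gamma$ and the scores in layer $m$ have range $S_m$, the relevant length is the *positional horizon* $\Gamma e^{S_1+\dots+S_l}$, and we construct networks that reach it. Rotary embeddings (RoPE) behave differently: at initialization their bias and its gradient can converge to nonzero limits.

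## 1 Introduction

A causal transformer can recover token positions from its mask alone (Haviv et al., 2022; Kazemnejad et al., 2023), but NoPE models train more slowly than models that use RoPE (Su et al., 2024). Gelberg et al. (2025) explain this gap through a linear functional of the attention map, the *positional bias*. Their Theorem 3.4 states that nearly equal embeddings remain nearly equal throughout a randomly initialized NoPE network, which keeps the bias and its query/key gradients small. This motivates DroPE, their method of pretraining with RoPE and then removing it.

The smallness hypothesis is restrictive. The proof works with normalized states of norm $\sqrt d$ and needs a spread of at most one, whereas two independent Gaussian embeddings are at distance about $\sqrt{2d}$ after normalization. The theorem is also stated only at initialization, and its bound is the same for short and long sequences.

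We show that length itself suppresses positional bias, however far apart the embeddings are. Deep in a sequence, different prefixes have almost the same token statistics. A hidden state is then almost a function of its own token, and a head can hardly distinguish two occurrences of that token.

**Contributions.**

1. In Section 3, we extend the theorem of Gelberg et al. to every $\varepsilon$, all bounded weights and the full gradient. For the expected bias and gradient, we improve it by the factor $\Gamma e^{S_1+\dots+S_l}(1+\log(T/\Gamma))^l/T$.
2. In Section 4, we prove that the rate and the horizon are each optimal. This gives a sharp threshold at $S_1+\dots+S_l\sim\log(T/\Gamma)$.
3. In Section 5, we separate NoPE from RoPE at the usual initialization, in every layer and also for previous-token heads.

## 2 Preliminaries

**NoPE transformers.** Tokens $x_1,\dots,x_T$ come from a finite vocabulary $\mathcal V$ and are embedded as $h_i^{(1)}=e(x_i)$. Each of the $H$ heads in layer $m$ has a score map $s$ and a value map $\psi$, and the layer has a tokenwise map $\Phi$. With $h_i=h_i^{(m)}$,

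$$
\alpha_{ij}=\frac{e^{s(h_i,h_j)}}{\sum_{k\le i}e^{s(h_i,h_k)}},\qquad
z_i=\sum_{j\le i}\alpha_{ij}\psi(h_i,h_j),\qquad
h_i^{(m+1)}=\Phi(h_i,z_i^1,\dots,z_i^H).
\tag{1}
$$

In a pre-norm transformer, $s$ and $\psi$ are the usual scores and values of the normalized states, and $\Phi$ contains the output projection, residual connections and MLP. We write $\theta$ for all non-embedding parameters and set

$$\varepsilon=\max_{a,b\in\mathcal V}\|e(a)-e(b)\|.$$

Norms are Euclidean, or Frobenius for matrices and tensors.

**Regularity and score ranges.** Fix compact convex sets $D_m$ such that $D_1$ contains the embeddings and layer $m$ maps $D_m$ into $D_{m+1}$. Precisely, $\Phi(h,z^1,\dots,z^H)\in D_{m+1}$ whenever $h\in D_m$ and each $z$ lies in the convex hull of its head's $\psi(D_m\times D_m)$.

Let $K\ge2$ bound $H$, the layer dimensions, the number of entries of $\theta$ and the embedding norms. On the sets above, let it also bound $s,\psi,\Phi$ and their derivatives up to order three, taken jointly in the inputs and $\theta$. For standard smooth architectures, $K$ is polynomial in the size of the network and of its weights (Appendix A).

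The *score range* $S_m\ge0$ is any upper bound on $s(h,h')-s(h,h'')$ over the heads of layer $m$ and $h,h',h''\in D_m$.

**Positional bias.** Following Gelberg et al., *positional weights* are numbers $c_{ij}$, independent of the input, with $\sum_{j\le i}c_{ij}=0$. We normalize them by $|c_{ij}|\le1$. The positional bias of a head and the prefix spread of a layer are

$$
\mathsf A^c=\frac1T\sum_{i=1}^T\sum_{j\le i}c_{ij}\alpha_{ij},\qquad
\Delta_h^{(l)}=\max_{j\le i\le T}\Big\|h_j^{(l)}-\frac1i\sum_{k\le i}h_k^{(l)}\Big\|.
$$

**Text.** Expectations are over the input, with the weights fixed. Let $\mathcal F_k=\sigma(x_k,\dots,x_T)$.

> **Definition 2.1 (Memory length).** A number $\Gamma\in[1,T]$ is a *memory length* of the input if there is a distribution $\mu$ on $\mathcal V$ such that, almost surely for every $k$,
> $$\sum_{j\le k}\tau_{jk}\le\Gamma,\qquad\text{where }\ \tau_{jk}=d_{\mathrm{TV}}\big(\mathrm{Law}(x_j\mid\mathcal F_k),\,\mu\big).$$

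Every input law admits $\Gamma=T$, including a single fixed sequence. I.i.d. tokens admit $\Gamma=1$. Irreducible aperiodic finite Markov and hidden Markov sources admit a $\Gamma$ independent of $T$, from any starting state (Appendix A). Prepending a beginning-of-sequence (BOS) token adds at most one.

Throughout, we write

$$
N_l=\Gamma e^{S_1+\dots+S_l},\qquad \kappa=1+\log(T/\Gamma),
$$

and call $N_l$ the *positional horizon* of layer $l$.

## 3 NoPE attention loses its positional bias on long sequences

> **Observation 1.** Far beyond the positional horizon, a NoPE head has almost no positional bias and almost no gradient toward acquiring one. This holds for arbitrary embeddings and at every stage of training.

### 3.1 Theoretical analysis

All proofs are in Appendix B.

**Warm-up: the first layer on i.i.d. tokens.** By symmetry, $\mathbb E\alpha_{ij}$ is the same for all $j<i$. Since $\alpha_{ii}\le e^{S_1}/i$,

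$$\sum_{j\le i}\big|\mathbb E\alpha_{ij}-\tfrac1i\big|=2\big|\mathbb E\alpha_{ii}-\tfrac1i\big|\le \frac{2e^{S_1}}{i}.$$

Thus $|\mathbb E\mathsf A^c|\le2e^{S_1}(1+\log T)/T$, even if each individual attention map is far from uniform. This argument stops at the first layer, because the mask destroys the symmetry of later states. It also fails for dependent tokens.

**The decay survives depth and dependence.** Our main result needs neither symmetry nor independence.

> **Theorem 3.1.** There is an absolute constant $C_0$ with the following property. Take any NoPE transformer, any input with memory length $\Gamma$, any head in layer $l$ and any positional weights $c$. Put
> $$C=K^{C_0l},\qquad p_T=\min\Big\{1,\ \frac{N_l\,\kappa^l}{T}\Big\}.$$
>
> 1. On every sequence, each of $\Delta_h^{(l)}$, $|\mathsf A^c|$ and $\|\nabla_\theta\mathsf A^c\|$ is at most $C\varepsilon$.
> 2. The second moments satisfy
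> $$\mathbb E|\mathsf A^c|^2+\mathbb E\|\nabla_\theta\mathsf A^c\|^2\le C\varepsilon^2p_T.$$
> 3. The means satisfy
> $$|\mathbb E\mathsf A^c|+\|\nabla_\theta\mathbb E\mathsf A^c\|\le C\varepsilon\,p_T.$$
>
> If $\theta$ also includes the embeddings, the same bounds hold with $\varepsilon$ replaced by $1$.

Part 1 gives Theorem 3.4 of Gelberg et al. without a threshold on $\varepsilon$. To see this, restrict $\mathcal V$ to the tokens that occur, so that $\varepsilon\le2\Delta_h^{(1)}$, and note that $K$ is bounded with high probability at Gaussian initialization. Their theorem also allows Lipschitz MLPs, such as ReLU networks. For those, parts 1 and 2 still hold with the query/key gradients that they consider (Remark B.5).

Parts 2 and 3 are the main improvement. For fixed weights and bounded memory, both bounds tend to zero whatever the value of $\varepsilon$.

The proof compares each hidden state with a *frozen* state that depends only on the current token. At position $i$ the difference is roughly $i^{-1/2}$, so Lipschitz estimates alone would lose a square root in part 3. We therefore also track the conditional mean of the difference given the current and later tokens. This is roughly $i^{-1}$, and the two estimates pass through a layer together, at the cost of a single factor $e^{S_m}$.

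**Escaping takes almost linear time.** The gradient bounds limit even an optimizer whose only goal is positional bias.

> **Corollary 3.2.** Run stochastic gradient ascent on $\mathsf A^c$ from $\theta_0$, with step sizes at most one and an independent sequence at each step. Then
> $$\mathbb P\Big(\max_{t\le n}\|\theta_t-\theta_0\|>1\Big)\le C'n\,\frac{\Gamma\kappa^l}{T},$$
> and $|\mathbb E\mathsf A^c|\le C'\Gamma\kappa^l/T$ throughout the unit ball around $\theta_0$. Here $C'$ depends only on the architecture and the norms of the initial weights and embeddings.

## 4 The rate and the horizon are optimal

> **Observation 2.** Each layer can lengthen the prefix that the network recognizes as early by a factor of order $e^{S_m}$. These factors multiply across layers.

Our constructions are pre-norm transformers of width $2l$, with RMSNorm, one head per layer and a one-neuron $\tanh$ MLP. The input consists of $\Gamma$ marker tokens followed by copies of an ordinary token, so it has memory length $\Gamma$. For $\Gamma=1$, the marker is a BOS token.

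> **Theorem 4.1.** For each $l\ge1$ there are $c_l,C_l>0$ such that the following hold for every integer $\Gamma\ge1$.
>
> 1. **Rate.** For every $\varepsilon\in(0,1]$, there is a network with embedding diameter $\varepsilon$, $K\le C_l$ and $S_1+\dots+S_l\le1$ whose layer $l$ satisfies
> $$\max_c\mathsf A^c\ge c_l\,\varepsilon\,\frac{\Gamma\kappa^l}{T}\qquad\text{for all }T\ge C_l\Gamma.$$
> For each such $T$, the same lower bound holds for $\max_c\|\nabla_\theta\mathsf A^c\|$ after multiplying the last $W_Q$ by a suitable factor in $(0,1)$.
> 2. **Horizon.** Let $S_1,\dots,S_l\ge0$ and $\sigma=2+\sum_mS_m$, and suppose $S_l\ge C_l\log\sigma$. There is a network with these score ranges and weights at most $C_l\sigma^3$ whose layer $l$ satisfies
> $$\max_c\mathsf A^c\ge\frac{T_0}{4T}\qquad\text{for all }T\ge T_0:=\lfloor e^{-3l-1}N_l\rfloor.$$

The two parts concern different regimes. The first shows that the dependence on $\varepsilon$, $\Gamma$ and $T$ in Theorem 3.1(3) is exact for bounded weights. The second shows that the sum in $N_l$ cannot be replaced by, for example, the largest score range.

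> **Corollary 4.2 (Sharp threshold).** Fix $l$ and $\vartheta\in(0,1)$, and let $T/\Gamma\to\infty$ with $\Gamma$ an integer.
>
> 1. If $K=(T/\Gamma)^{o(1)}$ and $\sum_{m\le l}S_m\le(1-\vartheta)\log(T/\Gamma)$, then
> $$\max_c\big(|\mathbb E\mathsf A^c|+\|\nabla_\theta\mathbb E\mathsf A^c\|\big)\le(T/\Gamma)^{-\vartheta+o(1)}.$$
> 2. Bias $\mathsf A^c\ge1/4$ is attained with $K$ polylogarithmic in $T/\Gamma$ and
> $$S_1=\dots=S_l=\frac{\log(T/\Gamma)+3l+1}{l}.$$

The first statement is Theorem 3.1(3), since $\varepsilon\le2K$. The second is Theorem 4.1(2) with $T_0=T$. The threshold is a property of the weights, so it applies whichever loss and optimizer produced them.

## 5 RoPE keeps its positional bias

> **Observation 3.** On the same text and with the same initialization, RoPE retains a positional signal that NoPE loses as the sequence grows.

Gelberg et al. measure gradients toward previous-token heads. With bounded scores, a single attention weight is $O(1/i)$ in either architecture, so we compare the ratio $i\alpha_{i,i-k}$ of that weight to the uniform one.

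> **Proposition 5.1.** For a NoPE head in layer $l$, i.i.d. tokens and $i>k\ge1$,
> $$\big|\mathbb E[i\alpha_{i,i-k}]-1\big|+\big\|\nabla_\theta\mathbb E[i\alpha_{i,i-k}]\big\|\le C(K,l,k)\,\frac{(\log i)^{l-1}}{i}.$$

RoPE uses the scores $q_i^\top R^{j-i}k_j/\sqrt{d_k}$, where $R$ is a block-diagonal rotation. As usual, its first block rotates by the angle $1$.

> **Proposition 5.2.** Consider a pre-norm RoPE transformer with a real-analytic activation, such as SiLU, and unit normalization gains. Draw the entries of its embeddings and weight matrices as independent nondegenerate Gaussians. Let the tokens be i.i.d. and put
> $$c_{ij}=\tfrac12\Big(\cos(i-j)-\tfrac1i\sum_{k\le i}\cos(i-k)\Big).$$
> Almost surely, for every head in every layer, the quantities $\mathbb E\mathsf A^c$ and $\mathbb E[T\alpha_{T,T-1}]-1$ converge to nonzero limits as $T\to\infty$. So do their gradients with respect to that head's $W_Q$.

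For this pattern, the expected RoPE gradient therefore exceeds the expected NoPE gradient by a factor $\Omega(T/\log^lT)$. The implied constant depends on the sampled weights.

## 6 Related work

The closest result is Theorem 3.4 of Gelberg et al. (2025), from which we take the functional $\mathsf A^c$ and the layer-by-layer approach. Their Proposition 3.3 gives nonzero RoPE bias on constant sequences. Chi et al. (2023) identified the $1/i$ variance of causal averages as a positional signal, and Kazemnejad et al. (2023) computed $1/i$ from a BOS token. The preprint *Position Without Positional Embeddings* sharpens a BOS signal with an MLP and obtains a BOS weight $k/(k+i)$, where $\log k$ is a score gap. Our construction iterates these ideas. The bound $\alpha_{ij}\le e^S/i$ is the dispersion estimate of Veličković et al. (2024).

Frozen states are an instance of the infinite-context limit of attention. Bohbot et al. (2025), Boursier and Boyer (2025) and Yang (2026) give convergence rates for one layer on independent tokens, allowing unbounded token distributions that we do not treat. Xu and Fang (2026) obtain a multilayer limit depending only on the current token, under assumptions on the hidden process of every layer. Duerinckx et al. (2026) study a causal particle model on the circle with independent tokens and unnormalized attention. They show that dependence on the source position appears in correlations of order $1/T$. Theorem 3.1 covers deep softmax networks, dependent tokens and parameter gradients, with the optimal dependence on the score ranges.

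Logarithmic factors from repeated causal averaging also appear in Duerinckx et al. and in Chowdhury (2026). The latter argues that RoPE leaves expected attention uniform at initialization. That expectation is over the weights, whereas Proposition 5.2 fixes the weights and averages over text.

Two of our tools have classical origins. Step 2 of Lemma B.3 adapts the ratio estimate for self-normalized importance sampling (see Agapiou et al., 2017). Definition 2.1 is a time-reversed variant of summable $\phi$-mixing (Ibragimov, 1962).

## 7 Discussion and extensions

Multiplying all scores by $\beta$ multiplies the horizon by $e^{(\beta-1)\sum_mS_m}$. Extending the horizon by a factor $t$ thus corresponds to $\beta=1+(\log t)/\sum_mS_m$. Gelberg et al. use a temperature rule of this form, although our results do not predict their fitted coefficients.

The bounds extend to mixtures of sources, such as documents on different topics. Conditioning on the source gives parts 2 and 3 of Theorem 3.1 with $\Gamma$ replaced by its mean and $\kappa$ by $1+\log T$.

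Our results describe scaling. The factor $K^{C_0l}$ and the worst-case score ranges are too large to give numerical predictions for current models, and we have not estimated $\Gamma$ for natural text. We do not claim that the logarithms in the second-moment bound are optimal. Turning the separation in positional bias into a separation in language-modeling loss remains open.

## A Extended preliminaries

**Standard architectures.** RMSNorm is $\mathrm{Norm}(h)=h/\sqrt{\|h\|^2/d+\eta}$, where the stabilizer $\eta>0$ is fixed throughout. LayerNorm is the same map after centering. Both maps and their first three derivatives are bounded on all of $\mathbb R^d$ by a polynomial in $d$.

Every residual update is computed from normalized states. With SiLU, GELU or $\tanh$, gated or not, its norm is therefore polynomially bounded in the widths and weights, uniformly in the input. We may thus take the $D_m$ to be balls of polynomial radius, and the chain rule gives a polynomial $K$. In particular, $K$ and the $S_m$ can be chosen uniformly over any bounded set of parameters.

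**Markov sources.** Let $\xi_t$ be a finite irreducible aperiodic chain with transition matrix $P$ and stationary law $\pi$. Let the tokens be emitted independently from the states through a fixed kernel, and let $\mu$ be the stationary token law. For some $\varrho<1$ we have $P^n(u,v)=\pi(v)+O(\varrho^n)$. For $k$ above a constant $k_0$, it follows that $\mathbb P(\xi_k=v)\ge\pi(v)/2$ and

$$
\mathbb P(\xi_j=u\mid\xi_k=v)=\frac{\mathbb P(\xi_j=u)P^{k-j}(u,v)}{\mathbb P(\xi_k=v)}=\pi(u)+O(\varrho^j+\varrho^{k-j}).
$$

For $j<k$, the token $x_j$ is independent of $\mathcal F_k$ given $\xi_k$. Hence $\tau_{jk}=O(\varrho^j+\varrho^{k-j})$, which has a bounded sum over $j$. For $k\le k_0$, the sum is at most $k_0$.

## B Theoretical results and proofs

### B.1 Proof of Theorem 3.1

In this subsection, $\lesssim$ hides a factor $K^{O(1)}$ with an absolute exponent. Put $\gamma_i=\min\{1,\Gamma/i\}$. Comparing with $\int_0^i\min\{1,\Gamma/t\}\,dt$ gives

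$$
\frac1i\sum_{j\le i}\gamma_j\le\kappa\gamma_i\qquad(i\le T).
\tag{2}
$$

We call a random vector $X$ **$(r,p)$-small at $i$** if

$$
\|X\|\le r\ \text{ a.s.},\qquad
\mathbb E\|X\|^2\le r^2p,\qquad
\mathbb E\big\|\mathbb E[X\mid\mathcal F_i]\big\|\le(r+r^2)p.
\tag{3}
$$

When $p\ge1$, the first condition implies the other two. We show that tokenwise maps and attention heads preserve smallness, and then extend the argument to gradients.

**Lemma B.1.** Let $X$ be $(r,p)$-small at $i$.

1. If $X'$ is $(r',p)$-small at $i$, then $X+X'$ and the pair $(X,X')$ are $(r+r',p)$-small at $i$.
2. Let $Y$ be $\mathcal F_i$-measurable, and let the first two derivatives of $g$ be bounded by $K$ on the segment from $Y$ to $Y+X$. Then $g(Y+X)-g(Y)$ is $(2Kr,p)$-small at $i$.

*Proof.* Part 1 is the triangle inequality. In part 2, the first two conditions follow from the Lipschitz bound. For the third, the difference equals $Dg(Y)X$ plus a remainder of norm at most $K\|X\|^2/2$. Since $Dg(Y)$ is $\mathcal F_i$-measurable, we obtain the bound $K(r+r^2)p+Kr^2p/2\le(2Kr+4K^2r^2)p$. ∎

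The next lemma is the only place where we use Definition 2.1.

**Lemma B.2.** Let $w:\mathcal V^2\to[0,\lambda]$ satisfy $\sum_b\mu(b)w(a,b)=1$ for all $a$, and suppose $q:=\lambda\Gamma/i\le1$. Let $f_1,\dots,f_i$ be vector-valued functions with

$$\sum_b\mu(b)f_j(a,b)=0,\qquad\|f_j(a,b)\|\le r\,(1+w(a,b)).$$

Then $\xi=\frac1i\sum_{j\le i}f_j(x_i,x_j)$ satisfies $\|\mathbb E[\xi\mid\mathcal F_i]\|\le4rq$ and $\mathbb E\|\xi\|^2\le24r^2q$.

*Proof.* Abbreviate $f_j=f_j(x_i,x_j)$. Since $\lambda\ge1$, each function is bounded by $2r\lambda$. For $j\le k\le i$, the token $x_i$ is $\mathcal F_k$-measurable, so

$$\|\mathbb E[f_j\mid\mathcal F_k]\|\le4r\lambda\,\tau_{jk}.$$

Taking $k=i$ and summing over $j$ proves the first claim. Similarly,

$$\sum_{k\le i}\mathbb E[w(x_i,x_k)\mid\mathcal F_i]\le i+\lambda\Gamma\le2i,$$

and hence $\sum_{k\le i}\mathbb E\|f_k\|\le3ri$. As $f_k$ is $\mathcal F_k$-measurable,

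$$
\mathbb E\|\xi\|^2\le\frac2{i^2}\sum_{k\le i}\mathbb E\Big[\|f_k\|\sum_{j\le k}\big\|\mathbb E[f_j\mid\mathcal F_k]\big\|\Big]
\le\frac2{i^2}\cdot3ri\cdot4r\lambda\Gamma=24r^2q.\qquad∎
$$

**Lemma B.3 (One head).** Let $D$ be compact and convex. Suppose that $s,\psi$ and their first two derivatives are bounded by $K$ on $D\times D$, and that the score range is at most $\log\lambda$. Let $Y:\mathcal V\to D$ have an image of diameter at most $r$. Define

$$
w(a,b)=\frac{e^{s(Y(a),Y(b))}}{\sum_{b'}\mu(b')e^{s(Y(a),Y(b'))}},\qquad
\bar\psi(a)=\sum_b\mu(b)\,w(a,b)\,\psi(Y(a),Y(b)).
\tag{4}
$$

Let $h_1,\dots,h_i\in D$ be random. Suppose that, for some $M\ge0$, each $\delta_j=h_j-Y(x_j)$ is $(r,M\gamma_j)$-small at $j$. Then, for all numbers $c_1,\dots,c_i\in[-1,1]$ with mean $\bar c$,

$$X=\sum_{j\le i}c_j\alpha_{ij}\psi(h_i,h_j)-\bar c\,\bar\psi(x_i)$$

is $(K^{O(1)}r,\,p)$-small at $i$, where $p=\lambda\max\{1,\kappa M\}\gamma_i$.

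*Proof.* For $t\in[0,1]$, let $s_j(t),\psi_j(t),\alpha_j(t)$ be the scores, values and weights of row $i$ at the states $Y(x_j)+t\delta_j$. Put

$$F(t)=\sum_jc_j\alpha_j(t)\psi_j(t),\qquad X_t=F(t)-\bar c\,\bar\psi(x_i),$$

so that $X=X_1$. The score range gives $w\le\lambda$ and $\alpha_j(t)\le\lambda/i$. We will use the inequality

$$|u-1|\le(1+u)|\log u|\qquad(u>0).\tag{5}$$

**Step 1: the almost sure bound.** All interpolated states and all points $Y(a)$ lie within $3r$ of each other. Hence $\|\psi_j(t)-\bar\psi(x_i)\|\lesssim r$ and $|\log(i\alpha_j(t))|\lesssim r$. By (5), $\sum_j|\alpha_j(t)-1/i|\lesssim r$. The identity

$$X_t=\sum_jc_j\alpha_j(t)\big(\psi_j(t)-\bar\psi(x_i)\big)+\sum_jc_j\big(\alpha_j(t)-\tfrac1i\big)\bar\psi(x_i)$$

then gives $\|X_t\|\lesssim r$. This proves the lemma if $p\ge1$. From now on assume $p<1$. Then $\gamma_i=\Gamma/i$, and Lemma B.2 applies with $q\le p$.

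**Step 2: frozen states.** Put $w_j=w(x_i,x_j)$ and $Z=\frac1i\sum_jw_j$, so that $Z\alpha_j(0)=w_j/i$. Lemma B.2 applied to $w-1$ gives

$$\mathbb E(1-Z)^2\le24p.\tag{6}$$

Since $\sum_j(c_j-\bar c)=0$, we have $ZX_0=\frac1i\sum_jf_j(x_i,x_j)$, where

$$f_j(a,b)=c_jw(a,b)\big(\psi(Y(a),Y(b))-\bar\psi(a)\big)+(c_j-\bar c)\big(w(a,b)-1\big)\bar\psi(a).$$

Each $f_j(a,\cdot)$ has $\mu$-mean zero. From $|\log w|\le Kr$ and (5), we get $\|f_j\|\lesssim r(1+w)$. Lemma B.2 gives

$$\mathbb E\|ZX_0\|^2\lesssim r^2p,\qquad\|\mathbb E[ZX_0\mid\mathcal F_i]\|\lesssim rp.$$

Now write $X_0=ZX_0+(1-Z)X_0$. Step 1 and (6) give the first bound below. Cauchy–Schwarz then gives $\mathbb E\|(1-Z)X_0\|\lesssim rp$, and hence the second:

$$\mathbb E\|X_0\|^2\lesssim r^2p,\qquad\mathbb E\|\mathbb E[X_0\mid\mathcal F_i]\|\lesssim rp.\tag{7}$$

**Step 3: expansion around the frozen states.** Define

$$U^2=\|\delta_i\|^2+\frac\lambda i\sum_{j\le i}\|\delta_j\|^2.$$

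By (2), $\mathbb EU^2\le2r^2p$. Also $\sum_j\alpha_j(t)\|(\delta_i,\delta_j)\|^2\le U^2$ for every $t$. Using $\alpha_j'=\alpha_j(s_j'-\sum_k\alpha_ks_k')$, we find

$$F'=\sum_j\alpha_j\big[c_j\psi_j'+(c_j\psi_j-F)s_j'\big].\tag{8}$$

The first $t$-derivatives of $s_j$ and $\psi_j$ are at most $K\|(\delta_i,\delta_j)\|$, and the second are at most $K\|(\delta_i,\delta_j)\|^2$. By Jensen's inequality, $\|F'\|\lesssim U$.

Differentiating (8) produces $\alpha$-averages of second derivatives, $\alpha$-averages of products of two first derivatives, and products of two $\alpha$-averages of first derivatives. All coefficients are $\lesssim1$, so $\|F''\|\lesssim U^2$. Therefore

$$\|X_1-X_0\|\lesssim U,\qquad\mathbb E\|X_1-X_0-F'(0)\|\lesssim r^2p.$$

Together with (7), this proves $\mathbb E\|X\|^2\lesssim r^2p$. It remains to show that $\mathbb E\|\mathbb E[F'(0)\mid\mathcal F_i]\|\lesssim(r+r^2)p$.

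**Step 4: the linear term.** Substitute $F(0)=\bar c\,\bar\psi(x_i)+X_0$ into (8). This gives

$$F'(0)=W-X_0\sum_j\alpha_j(0)s_j'(0),\qquad W=\sum_j\alpha_j(0)\,(P_j\delta_i+Q_j\delta_j),$$

where

$$P_j=c_j\partial_1\psi+(c_j\psi-\bar c\,\bar\psi)\,\partial_1s,\qquad Q_j=c_j\partial_2\psi+(c_j\psi-\bar c\,\bar\psi)\,\partial_2s.$$

These matrices are evaluated at the frozen states. They are functions of $(x_i,x_j)$ alone and have norm $\lesssim1$.

By (7) and Cauchy–Schwarz, the term containing $X_0$ has expected norm $\lesssim r^2p$. Since $\|W\|\lesssim U$, (6) gives $\mathbb E\|(1-Z)W\|\lesssim rp$. We may therefore replace $F'(0)$ by $ZW$. With $\bar P_j(a)=\sum_b\mu(b)w(a,b)P_j(a,b)$,

$$
ZW=\underbrace{\frac1i\sum_j\big(w_jP_j-\bar P_j(x_i)\big)\delta_i}_{\mathrm{(a)}}
+\underbrace{\frac1i\sum_j\bar P_j(x_i)\,\delta_i}_{\mathrm{(b)}}
+\underbrace{\frac1i\sum_jw_jQ_j\delta_j}_{\mathrm{(c)}}.
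$$

In (a), the matrix multiplying $\delta_i$ has second moment $\lesssim p$ by Lemma B.2. Since $\mathbb E\|\delta_i\|^2\le r^2p$, the expected norm of (a) is $\lesssim rp$.

In (b), the matrix is $\mathcal F_i$-measurable and has norm $\lesssim1$. The contribution of (b) is thus $\lesssim(r+r^2)M\gamma_i\le(r+r^2)p$.

In (c), the matrix $w_jQ_j$ is $\mathcal F_j$-measurable, and $\mathcal F_i\subseteq\mathcal F_j$. The tower property and (2) give

$$
\mathbb E\big\|\mathbb E[\mathrm{(c)}\mid\mathcal F_i]\big\|
\lesssim\frac\lambda i\sum_{j\le i}\mathbb E\big\|\mathbb E[\delta_j\mid\mathcal F_j]\big\|
\le(r+r^2)\lambda M\kappa\gamma_i\le(r+r^2)p.\qquad∎
$$

We can now pass through the network.

**Proposition B.4 (Propagation).** Put $M_1=0$ and $M_{m+1}=e^{S_1+\dots+S_m}\kappa^{m-1}$ for $m\ge1$. There are maps $Y^{(m)}:\mathcal V\to D_m$ and numbers $r_m\le K^{O(m)}\varepsilon$ such that the image of $Y^{(m)}$ has diameter at most $r_m$, and $h_i^{(m)}-Y^{(m)}(x_i)$ is $(r_m,M_m\gamma_i)$-small at $i$ for every $i$.

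*Proof.* Start with $Y^{(1)}=e$ and $r_1=\varepsilon$. Given $Y^{(m)}$, form $\bar\psi^1,\dots,\bar\psi^H$ by (4) and set

$$Y^{(m+1)}(a)=\Phi\big(Y^{(m)}(a),\bar\psi^1(a),\dots,\bar\psi^H(a)\big)\in D_{m+1}.$$

Each $\bar\psi$ takes values in the convex hull of a set of diameter at most $2Kr_m$. Hence the image of $Y^{(m+1)}$ has diameter $\lesssim r_m$.

Apply Lemma B.3 with $c_j=1$ to each head, noting that $e^{S_m}\max\{1,\kappa M_m\}=M_{m+1}\ge M_m$. Then apply Lemma B.1 to the $H+1$ arguments of $\Phi$. This proves the claim with $r_{m+1}=K^{O(1)}r_m$. ∎

This proposition uses only two derivatives in the states. The third derivative lets us apply it to gradients.

**Carrying the gradient in the state.** Put $\zeta=(11K^4)^{-l}$ and enlarge the state to $(h_i,J_i)$, where $J_i=\zeta\,\partial h_i/\partial\theta$. For $g\in\{s,\psi\}$, define

$$\dot g\big((h,J),(h',J')\big)=\partial_1g\,J+\partial_2g\,J'+\zeta\,\partial_\theta g.$$

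Give each head the enlarged value map $(\psi,\ \dot s,\ \dot\psi+\psi\dot s)$, and call its output $(z,y,v)$. Differentiating the softmax gives $\zeta\,\partial z/\partial\theta=v-zy$. The next value of $J$ is therefore the tokenwise function

$$J^+=\partial_h\Phi\,J+\sum_{\text{heads}}\partial_z\Phi\,(v-zy)+\zeta\,\partial_\theta\Phi.$$

So the enlarged network has the form (1), with the same scores and score ranges.

We check its domains. If $\|J\|,\|J'\|,\zeta\le t$, then $\|\dot s\|,\|\dot\psi\|\le3Kt$. Any convex combination of enlarged values then has $\|v-zy\|\le9K^2t$, and so $\|J^+\|\le11K^4t$. We may thus use the domains

$$D_m\times\{\|J\|\le\zeta(11K^4)^{m-1}\},\qquad m\le l+1,$$

on which $\|J\|\le1$. By the product rule, the enlarged maps and their first two derivatives are bounded there by $K^{O(1)}$. The enlarged embeddings $(e(a),0)$ have diameter $\varepsilon$. Hence Proposition B.4 holds for the enlarged network.

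**Bias and gradient bounds.** For a head in layer $l$, put $A_i=\sum_{j\le i}c_{ij}\alpha_{ij}$. Then

$$\zeta\nabla_\theta A_i=\sum_{j\le i}c_{ij}\alpha_{ij}\dot s_{ij}-A_iy_i,\qquad y_i=\sum_{j\le i}\alpha_{ij}\dot s_{ij}.\tag{9}$$

Apply Lemma B.3 to the enlarged states three times:

- with value map $1$ and the centered weights $c_{ij}$, to control $A_i$;
- with value map $\dot s$ and the same weights, to control the sum in (9);
- with value map $\dot s$ and all weights equal to $1$, to control $y_i-\bar{\dot s}(x_i)$.

Next apply Lemma B.1 to the product $(A,y)\mapsto Ay$, which vanishes at the base point $(0,\bar{\dot s}(x_i))$. We conclude that $A_i$ and $\zeta\nabla_\theta A_i$ are $(r,M_{l+1}\gamma_i)$-small at $i$, with $r=K^{O(l)}\varepsilon$.

We have $\zeta^{-1}=K^{O(l)}$, and $r+r^2\le K^{O(l)}\varepsilon$ because $\varepsilon\le2K$. Moreover, by (2),

$$\frac1T\sum_{i\le T}M_{l+1}\gamma_i\le\frac{N_l\kappa^l}T.$$

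Since $\mathsf A^c=\frac1T\sum_iA_i$, averaging the three conditions in (3) and using convexity gives the three parts of the theorem. The almost sure bound supplies the minimum with $1$ in $p_T$. It holds on every sequence, because we may take that sequence as the input and set $\Gamma=T$. Proposition B.4 also gives $\Delta_h^{(l)}\le3r_l$.

Finally, if $\theta$ includes the embeddings, the enlarged embeddings are $(e(a),\zeta\partial_\theta e(a))$. They have diameter at most $4K$, and the same argument applies with $4K$ in place of $\varepsilon$. ∎

**Remark B.5 (Lipschitz MLPs).** In Lemma B.3, the first two conditions of (3) for the output use only the first two conditions for the input. A Lipschitz $\Phi$ also preserves these two conditions. If $\theta$ consists of the query and key matrices of the head under study, its input states do not depend on $\theta$. Then (9) holds with $\zeta=1$ and $\dot s=\partial_\theta s$, and no enlargement is needed. Parts 1 and 2 of Theorem 3.1 therefore hold for these gradients when $\Phi$ is only $K$-Lipschitz.

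### B.2 Proof of Corollary 3.2

Put $p=\Gamma\kappa^l/T$. On the unit ball around $\theta_0$, Theorem 3.1 gives a constant $B$ such that $|\mathbb E\mathsf A^c|$, $\|\mathbb E\nabla_\theta\mathsf A^c\|$ and $\mathbb E\|\nabla_\theta\mathsf A^c\|^2$ are all at most $Bp$.

Stop the iteration when it first leaves the ball. Up to step $n$, the displacement is a drift of norm at most $nBp$ plus a martingale of second moment at most $nBp$. If $nBp\le1/2$, leaving the ball requires the martingale to exceed $1/2$ in norm. By Doob's inequality, this has probability at most $4nBp$. If $nBp>1/2$, that bound is trivial. ∎

### B.3 Proof of Theorem 4.1

Constants in this subsection depend only on $l$ and the fixed stabilizer.

**The network.** States have the form $h=(1,\varepsilon v)\in\mathbb R^{2l}$, where

$$v=(u^1,\dots,u^l,z^1,\dots,z^{l-1})\in[0,1]^{2l-1}.$$

The marker has $u^1=1$, and all other entries of $v$ start at zero for both tokens. Thus $u_j^1=\mathbf 1[j\le\Gamma]$. On such states, $\mathrm{Norm}(h)=\nu\rho(h)h$, where $\nu=\sqrt{d/(1+d\eta)}$ and

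$$1\ge\rho(h)=\Big(1+\frac{\varepsilon^2\|v\|^2}{1+d\eta}\Big)^{-1/2}\ge(1+2l\varepsilon^2)^{-1/2}\ge1-l\varepsilon^2.$$

In layer $m$, the query reads the constant coordinate, and the key and value read $u^m$. For $m<l$, the head writes to $z^m$, and the MLP reads $z^m$ and writes to $u^{m+1}$. We scale the matrices so that

$$
s_{ij}=S_m\rho_i\rho_ju_j^m,\qquad
z_i^m=\sum_{j\le i}\alpha_{ij}\rho_ju_j^m,\qquad
u_i^{m+1}=\tanh(G\rho_i'z_i^m).
\tag{10}
$$

Here $G\ge1$ is a gain, and $\rho_i,\rho_i'$ are the values of $\rho$ before the attention and before the MLP. Layer $l$ writes nothing.

Let $D_m$ be the box of states whose unwritten coordinates vanish. On it, the scores lie in $[0,S_m]$. The key weights are $O(S_m/\varepsilon)$, the MLP input weights are $O(G/\varepsilon)$, and all other weights are $O(1)$.

**Part 1.** Take $S_1=\dots=S_{l-1}=0$ and $S_l=\varepsilon$. To keep all weights bounded independently of $\varepsilon$, rescale the MLP so that the last formula in (10) becomes

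$$u_i^{m+1}=\varepsilon^{-1}\tanh(\varepsilon\rho_i'z_i^m).$$

This still lies in $[0,1]$, and now $K=O(1)$. Since $\tanh t\asymp t$ on $[0,1]$, we have $u_i^{m+1}\asymp P_m(i)/i$, where $P_m(i)=\sum_{j\le i}u_j^m$.

We start from $P_1(i)=\min\{i,\Gamma\}$. Induction and comparison with an integral give $P_m(i)\asymp i$ for $i\le\Gamma$, and

$$P_m(i)\asymp\Gamma\big(1+\log(i/\Gamma)\big)^{m-1}\qquad(i\ge\Gamma).\tag{11}$$

In layer $l$, write $e^{s_{ij}}=1+t_{ij}$, so that $t_{ij}\asymp\varepsilon u_j^l$. For $i\ge\Gamma$, put $n=\lceil\sqrt{i\Gamma}\rceil$ and $c_{ij}=\mathbf 1[j\le n]-n/i$. Then

$$
\sum_{j\le i}c_{ij}\alpha_{ij}=\frac{\sum_{j\le n}t_{ij}-\frac ni\sum_{j\le i}t_{ij}}{\sum_{j\le i}e^{s_{ij}}}.
$$

The denominator is at most $ei$. By (11), $P_l(n)\asymp P_l(i)$, while $n/i\le2\sqrt{\Gamma/i}$. Hence there is a constant $B$ such that, for $i\ge B\Gamma$, the row sum is at least a constant times $\varepsilon P_l(i)/i$.

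Set $c_{ij}=0$ in the earlier rows. Summing over $B\Gamma\le i\le T$ and using (11) gives $\mathsf A^c\ge c_l\varepsilon\Gamma\kappa^l/T$ whenever $T\ge C_l\Gamma$.

For the gradient, replace the last query matrix by $tW_Q$. The bias vanishes at $t=0$. By the mean value theorem, its $t$-derivative at some $t\in(0,1)$ equals its value at $t=1$. Since $\|W_Q\|=O(1)$, the gradient bound follows.

**Part 2.** Use (10) with $\varepsilon^2=1/(4l\sigma)$ and $G=2\sigma^2$. The weights are $O(\sigma^3)$, and $\rho\ge1-1/(4\sigma)$. Define

$$n_0=N_0=\Gamma,\qquad n_m=\big\lfloor n_{m-1}\max\{1,e^{S_m-2}\}\big\rfloor.$$

Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have $e^{-3m}N_m\le n_m\le N_m$.

*Early positions are marked.* We claim that

$$u_j^m\ge1-\frac1{2\sigma}\qquad(j\le n_{m-1}).\tag{12}$$

This holds for $m=1$. Given (12), the keys $j\le n_{m-1}$ have $\rho_i\rho_ju_j^m\ge1-1/\sigma$, and hence $s_{ij}\ge S_m-1$. For $i\le n_{m-1}$, it follows that $z_i^m\ge1-1/\sigma\ge1/\sigma$. For $n_{m-1}<i\le n_m$, the entropy of the row is at most $\log i$, so

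$$
\sigma z_i^m\ge\sum_j\alpha_{ij}s_{ij}
=\log\sum_je^{s_{ij}}+\sum_j\alpha_{ij}\log\alpha_{ij}
\ge\log n_{m-1}+S_m-1-\log i\ge1.
$$

In both cases, $u_i^{m+1}\ge\tanh\sigma\ge1-2e^{-2\sigma}\ge1-1/(2\sigma)$. This proves (12).

*Late positions are not marked.* Put $J=\lceil\sigma(2\sigma^3)^{l-1}N_{l-1}\rceil$. For $C_l$ large enough, the hypothesis $S_l\ge C_l\log\sigma$ gives $T_0\ge8J$.

We have $u_j^1\le\gamma_j$, and (10) gives

$$u_i^{m+1}\le\frac{Ge^{S_m}}i\sum_{j\le i}u_j^m.$$

Apply (2) at length $T_0$, where $\kappa\le\sigma$. This yields $u_j^l\le(2\sigma^3)^{l-1}N_{l-1}/j$ for $j\le T_0$. In layer $l$, every key with $J<j\le T_0$ therefore has score at most $1$.

*The last head prefers early positions.* Fix a row $4J\le i\le T_0$. By (12), its softmax denominator is at least $n_{l-1}e^{S_l-1}\ge e^{2-3l}N_l$. Hence

$$\sum_{J<j\le i}\alpha_{ij}\le\frac{e\,T_0}{e^{2-3l}N_l}\le e^{-2}<\frac14.$$

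With $c_{ij}=\mathbf 1[j\le J]-J/i$, this row contributes at least $3/4-1/4=1/2$. There are at least $T_0/2$ such rows, and by causality they do not depend on later tokens. Setting $c_{ij}=0$ in all other rows gives $\mathsf A^c\ge T_0/(4T)$. ∎

### B.4 Proof of Proposition 5.1

Take $T=i$. Constants may now depend on $K$, $l$ and $k$, and we may assume $S_m\le2K$.

Appendix B.1 uses only three properties of the $\sigma$-fields $\mathcal F_j$: they decrease, $x_j$ is $\mathcal F_j$-measurable, and the inequality in Definition 2.1 holds. For i.i.d. tokens, the fields $\mathcal F_j'=\mathcal F_{\max\{j-k,1\}}$ have all three properties with $\Gamma=k+1$. We work with these fields, so that both $x_i$ and $x_{i-k}$ are $\mathcal F_i'$-measurable.

Put $b_i=\sum_j\alpha_{ij}e^{-s_{ij}}$. With $y_i$ as in (9),

$$i\alpha_{i,i-k}=e^{s_{i,i-k}}\,b_i,\qquad\zeta\nabla_\theta(i\alpha_{i,i-k})=e^{s_{i,i-k}}\,b_i\,(\dot s_{i,i-k}-y_i).$$

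Both expressions are smooth functions of $b_i$, $y_i$ and the enlarged states at positions $i$ and $i-k$. By Proposition B.4 and Lemma B.3, each argument differs from its frozen value by a vector that is $(O(1),O((\log i)^{l-1}/i))$-small at $i$. For position $i-k$, this uses $\gamma_{i-k}\le(k+1)\gamma_i$ and the tower property.

By Lemma B.1, the expectations of the two expressions are within $O((\log i)^{l-1}/i)$ of

$$\mathbb E\,w(x_i,x_{i-k})\qquad\text{and}\qquad\mathbb E\big[w(x_i,x_{i-k})\big(\dot s-\bar{\dot s}(x_i)\big)\big],$$

where $\dot s$ is evaluated at the frozen states of $x_i$ and $x_{i-k}$. By independence and (4), these equal $1$ and $0$. ∎

### B.5 Proof of Proposition 5.2

Let $\mathcal G$ be the closure of $\{R^n:n\in\mathbb Z\}$, a compact abelian group with Haar probability measure $dU$. Write the RoPE score as $s(h_i,h_j,R^{j-i})$, and let $\mu$ be the token law.

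**The limits exist.** By Weyl's equidistribution theorem, the averages of a continuous function along $R^{-n}$, $n\ge0$, converge to its Haar integral. Together with independence of the tokens, this gives

$$
\frac1i\sum_{j\le i}g(x_i,x_j,R^{j-i})-\sum_b\mu(b)\int_{\mathcal G}g(x_i,b,U)\,dU\longrightarrow0\quad\text{in }L^2
\tag{13}
$$

for every continuous $g$. Define $w(a,b,U)$ and the frozen states $Y^{(m)}$ as in (4) and Proposition B.4, averaging over $\mu\otimes dU$ in place of $\mu$.

We claim that $\delta_i=h_i^{(m)}-Y^{(m)}(x_i)$ tends to zero in $L^1$ in every layer. It vanishes for $m=1$. In layer $m$, the scores are bounded, so freezing the states changes an attention average by $O(\|\delta_i\|+\frac1i\sum_{j\le i}\|\delta_j\|)$. This tends to zero in $L^1$ by induction. The frozen numerator and denominator converge by (13), and the averaged denominator is bounded away from zero. This proves the claim for layer $m+1$.

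We have $\cos(i-j)=(R^{j-i})_{11}$, and the row means of these numbers tend to $\int U_{11}\,dU=0$. The same argument therefore gives

$$
\mathbb E\mathsf A^c\to F_1:=\frac12\sum_{a,b}\mu(a)\mu(b)\int U_{11}\,w(a,b,U)\,dU,
$$

$$
\mathbb E[T\alpha_{T,T-1}]-1\to F_2:=\sum_{a,b}\mu(a)\mu(b)\,w(a,b,R^{-1})-1.
$$

The inputs of the head do not depend on its $W_Q$. Applying the argument to $\partial\alpha_{ij}=\alpha_{ij}(\partial s_{ij}-\sum_k\alpha_{ik}\partial s_{ik})$ shows that the two gradients converge to $\partial F_1/\partial W_Q$ and $\partial F_2/\partial W_Q$.

**The limits are nonzero.** The functions $F_1$ and $F_2$ are real analytic in the embeddings and weight matrices. Indeed, they are built from analytic maps by composition, integration over a compact set and division by positive functions. Both vanish when $W_Q=0$.

Each is also positive somewhere. Give all tokens one embedding with nonzero normalization, and set the output matrices of all earlier attention and MLP blocks to zero. The head then has a constant query $q$ and key $k$, which we may choose freely. Let $\mathbf e_1$ be the first coordinate vector.

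- For $q=k=\mathbf e_1$, the score is $U_{11}/\sqrt{d_k}$. The function $t\mapsto\int U_{11}e^{tU_{11}}\,dU$ vanishes at zero and is strictly increasing, so $F_1>0$.
- For $q=R^{-1}\mathbf e_1$ and $k=\mathbf e_1$, the score is $(RU)_{11}/\sqrt{d_k}$. It is nonconstant on $\mathcal G$ and maximal at $U=R^{-1}$, so $F_2>0$.

Thus none of the analytic functions $F_1$, $F_2$, $\|\partial F_1/\partial W_Q\|^2$ and $\|\partial F_2/\partial W_Q\|^2$ vanishes identically. The zero set of a nonzero real-analytic function on $\mathbb R^n$ has Lebesgue measure zero, and hence Gaussian measure zero. A union over the finitely many heads completes the proof. ∎
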